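# The Price of Assigning Scheduled Requests to Drivers in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dispatch model of Huang, Fang, Bei and Fang, every accepted scheduled request is given to a named driver before any on-demand request is seen. We ask how much on-demand revenue this loses against a platform that honors the same requests but chooses their drivers in real time. For $k$ vehicles that finish at a common time and place, the worst-case ratio is exactly $k^2$, and a polynomial-time algorithm built on the CST-function attains it. If each driver has an individual end of service, the ratio can be cubic in $k$. Our main theorem is that it is still bounded by a function of $k$ alone, whatever the horizon, road network, scheduled requests and demand. The proof shows that a bounded number of assignments contains every idle period that any feasible assignment can offer.

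## 1 INTRODUCTION

A rider who books a trip to the airport needs a car to arrive on time, and rarely cares which car it is. Huang et al. [1] study a platform that takes such scheduled requests in Stage 1 and random on-demand requests in Stage 2. Their platform makes a stronger promise than the rider needs: it names the driver in Stage 1. Each vehicle then has its own next commitment, and its idle time can be valued by their Constrained Spatio-Temporal value function (CST-function).

Naming the driver also has a cost. A vehicle may have to refuse a valuable ride although a colleague could have taken over its next commitment. If demand is known in advance, nothing is lost. With random demand, it is not clear that the loss has any bound. A flexible platform can wait all day for the one moment at which an exchange of commitments pays off, so its advantage might grow with the length of the day.

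In this paper, we show that the size of the fleet bounds this advantage. We call the ratio between the best flexible revenue and the best revenue with named drivers the *price of advance assignment*. For $k$ vehicles with a common end of service, its worst-case value is exactly $k^2$ (Theorems 1 and 4). In the full model of [1], where each driver has an individual end of service, the worst-case value $\rho(k)$ satisfies

$$\left(\tfrac{4}{27}-o(1)\right)k^3\;\le\;\rho(k)\;\le\;2^{2^{O(k^2\log k)}}$$

(Theorems 3 and 5). The general price is therefore finite and of higher order than $k^2$. We do not determine its exact growth. The lower bounds hold with symmetric travel times and values proportional to distance. As a by-product, deciding whether a set of scheduled requests can be honored is fixed-parameter tractable in $k$.

## 2 RELATED WORK

The model and the CST-function are due to Huang et al. [1]. They solve Stage 2 for one vehicle, and analyze Stage 1 when there is no on-demand traffic. Su and Ricard [2] compare locked and revisable routes experimentally in a dial-a-ride problem. In revenue management, a sale whose resources are chosen later is a flexible product [3], and Zhu and Topaloglu [4] give performance guarantees for selling such products. We know of no earlier worst-case bound on the price studied here.

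Covering timed trips by vehicles is a chain partition problem [5] that reduces to bipartite matching [6]. Our zones are the classical Dulmage–Mendelsohn components [7] of that matching problem. With individual shifts it becomes the $k$-track assignment problem, which is NP-hard and has been studied for intervals [8] and partial orders [9]. Treating exchanges of vehicles as permutations goes back to work on circular-arc coloring [10]. Our proofs also use constraints closed under maximum [11], and the splitting of a sequence into factors of equal content, familiar from semigroup theory [12].

## 3 MODEL

We use the discrete model of [1], with $N$ locations, $T$ time steps and shortest travel times $\delta$, which need not be symmetric. A *point* is a time-location pair. We write $(t,l)\le(t',l')$ if $t+\delta(l,l')\le t'$. A request $r$ is a ride of positive duration from its pick-up point $r^-$ to its drop-off point $r^+$. Vehicles carry one request at a time and may wait or drive empty.

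There are $k$ vehicles, each with a start point and an end point. Stage 1 has produced a feasible set of accepted scheduled requests, which we call *bookings*. In Stage 2, a random number $X_w$ of on-demand requests of type $w=(o,d,t)$ appears at time $t$, each of value $V_w\ge0$. The $X_w$ are independent with known distributions. A request is lost unless a free vehicle at $o$ takes it at once.

A *flexible* policy is an online policy that always serves every booking and brings each vehicle to its own end point. A *fixed* policy is a flexible policy that settles before Stage 2 who serves each booking. Let $\mathsf{FLEX}$ and $\mathsf{FIX}$ be the best expected on-demand revenues of the two kinds. The price of advance assignment is $\mathsf{FLEX}/\mathsf{FIX}$, and $\rho(k)$ is its supremum over instances with $k$ vehicles. Adding the value of the bookings to both terms can only lower the ratio.

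A fixed policy may see all bookings before assigning them. Assigning them online, as in [1], can only increase the loss.

**Plans.** The *stops* are the bookings, the $k$ starts and the $k$ ends. For a start $x$ let $x^+$ be its point, and for an end $y$ let $y^-$ be its point. Write $x\prec y$ if $x$ is not an end, $y$ is not a start, and $x^+\le y^-$. This is a strict partial order.

More generally, a *system* with $\kappa$ vehicles is a finite partial order on $\kappa$ starts (all minimal), $\kappa$ ends (all maximal) and some bookings. When we cut a smaller system out of a larger one, we take the induced order and delete the relations into the new starts and out of the new ends. We use the following terms.

- A *plan* partitions the stops into $\kappa$ chains, called *routes*, each running from a start to an end. It is *proper* if each vehicle's start and end are on the same route.
- A *link* is a pair of consecutive stops on a route. A pair is a *possible link* if it is a link of some plan.
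- A link $(x',y')$, or a plan containing it, *covers* a pair $x\prec y$ if $x'\preceq x$ and $y\preceq y'$.
- A request $w$ *fits* a link $(x,y)$ if $x^+\le w^-$ and $w^+\le y^-$.

A flexible policy produces a proper plan that depends on the demand. A fixed policy chooses one beforehand. In both cases each on-demand ride served fits the link on which it is served.

For $a\prec b$, let $\mathsf{CST}(a\mid b)$ be the best expected on-demand revenue of a lone vehicle that leaves $a^+$ and must reach $b^-$. By [1, Lemma 1 and Theorem 1], this value is computable in polynomial time and is attained by their algorithm DPDA.

## 4 SOLUTION APPROACHES

We first divide a system into parts that can be rearranged independently. This settles the case of a common end. We then treat individual ends.

### 4.1 ZONES

Fix a reference plan with routes $P_1,\dots,P_\kappa$. Let $\mathrm{out}(x)$ and $\mathrm{in}(x)$ be its links leaving and entering $x$. Form a digraph on its links, with an arc $\mathrm{out}(x)\to\mathrm{in}(y)$ whenever $x\prec y$. The strongly connected components are the *zones*.

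Each link has an arc to every later link of its route. Hence a zone meets a route, if at all, in consecutive links. The first stop of this stretch is an *entry* of the zone and the last is an *exit*. Let $\Pi_K$ be the set of pairs $a\prec b$ in which $a$ is an entry and $b$ an exit of zone $K$. Then $1\le|\Pi_K|\le\kappa^2$.

**Lemma 1.** *(a) For every possible link $(x,y)$, the links $\mathrm{out}(x)$ and $\mathrm{in}(y)$ lie in the same zone. (b) For any choice of at most one pair from each $\Pi_K$, some plan has all chosen pairs as links.*

*Proof.* A plan is the same as a bijection $\sigma$ from non-ends to non-starts with $x\prec\sigma(x)$. Equivalently, it is a permutation $\mathrm{out}(x)\mapsto\mathrm{in}(\sigma(x))$ of the reference links that follows arcs. Each cycle of such a permutation lies in one zone, which proves (a).

For $(a,b)\in\Pi_K$, the arc $\mathrm{out}(a)\to\mathrm{in}(b)$ lies on a simple cycle in $K$, possibly a loop. Permuting along one such cycle for each chosen pair, and fixing all other links, proves (b). ∎

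**Lemma 2.** *In a system with $\kappa$ vehicles, $\kappa^2$ plans suffice to cover all possible links.*

*Proof.* For each $(i,j)$, apply Lemma 1(b), choosing in each zone its entry on $P_i$ and its exit on $P_j$ whenever these exist and form a pair of $\Pi_K$. Let $(x,y)$ be a possible link with $x\in P_i$ and $y\in P_j$. Its zone from Lemma 1(a) has an entry $a\preceq x$ on $P_i$ and an exit $b\succeq y$ on $P_j$. So the plan for $(i,j)$ covers it. ∎

### 4.2 A COMMON END OF SERVICE

Suppose all vehicles have the same end point. Every plan then becomes proper after renaming the ends.

**Algorithm (BestPair).** Compute a plan by bipartite matching and find its zones. In each zone $K$, choose $(a,b)\in\Pi_K$ with the largest $\mathsf{CST}(a\mid b)$. Assign the bookings by a plan containing all chosen links. In Stage 2, run DPDA on each chosen link and take no on-demand requests elsewhere.

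**Theorem 1.** *With a common end point, BestPair is a polynomial-time fixed policy with expected revenue at least $\mathsf{FLEX}/k^2$.*

*Proof.* Suppose a request fits pairs $(a,b)\in\Pi_K$ and $(a',b')\in\Pi_{K'}$. Then $a\prec b'$ and $a'\prec b$. There are thus arcs in both directions between $K$ and $K'$, so $K=K'$. Hence the runs of DPDA never compete for a request, and BestPair earns exactly

$$\sum_K\max_{(a,b)\in\Pi_K}\mathsf{CST}(a\mid b).$$

Now run any flexible policy. By Lemma 1(a), each link of the resulting plan belongs to a zone. Break the routes wherever the zone changes. Each resulting *passage* runs from an entry to an exit of one zone. Let $G_{ab}$ be the on-demand revenue of the passage starting at $a$ if it finishes at $b$, and zero otherwise.

A lone vehicle at $a^+$ can simulate the policy and copy the vehicle that leaves $a$. It stops copying when the next move would make $b^-$ unreachable. This is an online rule, and it earns at least $G_{ab}$. The extra demand observed in the simulation is independent of future demand, so $\mathbb E[G_{ab}]\le\mathsf{CST}(a\mid b)$. Therefore

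$$\mathsf{FLEX}\le\sum_K\sum_{(a,b)\in\Pi_K}\mathsf{CST}(a\mid b),$$

and $|\Pi_K|\le k^2$ completes the proof. ∎

### 4.3 INDIVIDUAL ENDS OF SERVICE

The plans of Lemma 2 may send drivers to each other's ends, and the permutations produced in different zones accumulate. Our main theorem says that a bounded family of plans exists nevertheless.

**Theorem 2.** *There is a function $f(k)=2^{2^{O(k^2\log k)}}$ such that, in every system with $k$ vehicles, at most $f(k)$ proper plans cover all links of all proper plans.*

The proof rests on two lemmas. The first says that unwanted permutations can be cancelled in a long system where vehicles can change places quickly. A *$(p,D)$-layering* gives each stop a level $\lambda\in\{0,\dots,p\}$ so that:

- starts have level $0$ and ends have level $p$;
- each level $1,\dots,p-1$ contains a booking;
- $x\prec y$ whenever $\lambda(y)\ge\lambda(x)+D$.

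**Lemma 3.** *Suppose a system with at most $k$ vehicles has a proper plan and a $(p,D)$-layering with $p\ge10D(k^2k!+2)$. Then there are a level $q\in[5D,p-5D]$ and $k^2$ proper plans that cover every possible link with both levels in $[q-D,q+D]$.*

The second lemma says that proper plans can be given short descriptions. Suppose the stops are partitioned into *base chains*. A plan *splits into $n$ blocks* if the stops can be partitioned into $n$ sets, each consecutive both on a base chain and on a route.

**Lemma 4.** *There is a function $n(k)=2^{O(k^2\log k)}$ with the following property. Given a system with $k$ vehicles that has a plan, one can compute in polynomial time at most $3k$ base chains such that every link of a proper plan joins two blocks of some proper plan that splits into at most $n(k)$ blocks. Each start and each end is a base chain by itself.*

Lemmas 3 and 4 and Theorem 2 are proved in Appendices A, B and C. We now turn the covering family into an online guarantee.

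**Theorem 3.** *$\rho(k)\le k^2f(k)$.*

*Proof.* Fix a flexible policy, a reference plan $P_1,\dots,P_k$, and the family $\mathcal F$ of Theorem 2. For each $\beta\in\mathcal F$, index $i$ and vehicle $c$, we define a fixed policy with plan $\beta$ that simulates the flexible policy.

On a link $(x',y')$ of $\beta$, the vehicle visits in order the points $z^+$ for the stops $z\in P_i$ with $x'\preceq z\prec y'$. At the first such stop that belongs to the simulated vehicle $c$, it begins to copy $c$. It continues as long as $y'^-$ remains reachable, and then drives there. If several vehicles copy the same on-demand ride, one takes it and the others drive empty.

Suppose the flexible policy serves a ride $w$ with vehicle $c$ on a link $(x,y)$, where $x\in P_i$. Some link $(x',y')$ of some $\beta\in\mathcal F$ covers $(x,y)$. In the policy for $(\beta,i,c)$, the vehicle on that link begins copying $c$ no later than $x^+$. It continues through $w$, because $w^+\le y^-\le y'^-$.

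Thus, for every realization of demand, these at most $k^2f(k)$ fixed policies together earn at least as much as the flexible policy. The best of them gives the bound. ∎

A flexible platform must also check in Stage 1 that its bookings can be honored. Lemma 4 gives the following, proved at the end of Appendix C.

**Corollary 1.** *Whether a system with $k$ vehicles has a proper plan can be decided in time $2^{2^{O(k^2\log k)}}$ times a fixed polynomial in the number of stops.*

## 5 WORST-CASE INSTANCES

We describe each instance by giving ranks to the stops and listing generating relations from lower to higher ranks. Such an order can be realized by a road network as follows.

Fix $L\ge2$. For a stop $z$ of rank $j$, put $z^-$ at time $jL+1$ and $z^+$ at time $jL+2$, each at a location of its own. Join $z^-$ to $z^+$, and join $x^+$ to $y^-$ for each generating relation $x\prec y$. Each road is two-way, with length equal to the difference of the two times. A path is at least as long as the time difference of its endpoints, with equality only if time is monotone along it. So the resulting order is exactly the generated one.

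The on-demand types will be $m$ rides $(a,b)$ from $a^+$ to $b^-$, where $a\prec b$ are two ranks apart. Such a ride fits $(x,y)$ exactly when $(x,y)$ covers $(a,b)$. Each appears independently with probability $\varepsilon$. All values equal distances, so on-demand rides are worth $2L-1$ and bookings are worth $1$.

We will show that each proper plan fits at most one of the $m$ rides, while a flexible policy serves one whenever any appears. The price is then at least

$$\frac{1-(1-\varepsilon)^m}{\varepsilon},$$

which tends to $m$ as $\varepsilon\to0$. Letting $L\to\infty$ first gives the same limit when the value of the bookings is counted.

**Theorem 4.** *With a common end point, the supremum of the price is exactly $k^2$.*

*Proof.* The upper bound is Theorem 1, and $k=1$ is trivial. For $k\ge2$, put the starts $a_1,\dots,a_k$ at rank 0, $k-1$ bookings at rank 1, and bookings $b_1,\dots,b_k$ at rank 2. Put the ends at rank 3, sharing one location. Every stop precedes all stops of higher rank. The rides are the $k^2$ pairs $(a_i,b_j)$.

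In any plan, each route contains one $b_j$ and exactly one route skips rank 1. So exactly one ride fits. A flexible policy sees all the rides at the outset. It takes any one that appears and gives the remaining bookings to the other vehicles. ∎

With individual ends, we can repeat this gadget and let a queue of drivers count how often it is used.

**Theorem 5.** *If $k=\ell+h$ with $\ell\ge2$ and $h\ge1$, then $\rho(k)\ge(\ell-1)h^2$.*

Taking $h=\lfloor 2(k-1)/3\rfloor$ gives $(4/27-o(1))k^3$. For $k=10$ the bound is already $108>k^2$.

*Proof.* For $j=0,\dots,\ell$, rank $2j$ is a set $F^j$ consisting of queue stops $Q^j_1,\dots,Q^j_\ell$ and hub stops $H^j_1,\dots,H^j_h$. The starts are $F^0$ and the ends are $F^\ell$, paired by letter and subscript. For $j\ge1$, rank $2j-1$ is a set $M^j$ of $h$ bookings. The generating relations of *round* $j$ are:

- in every round, $Q^{j-1}_i\prec Q^j_i$ and $H^{j-1}_a\prec M^j\prec H^j_b$ for all $i,a,b$;
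- for $j<\ell$, also $Q^{j-1}_i\prec Q^j_{i+1}$ for $i<\ell$, and $Q^{j-1}_\ell\prec M^j\prec Q^j_1$;
- for $j=\ell$, also $Q^{\ell-1}_{i+1}\prec Q^\ell_i$ for $i<\ell$, and $Q^{\ell-1}_1\prec M^\ell\prec Q^\ell_\ell$.

The rides are the $(\ell-1)h^2$ pairs $(H^{j-1}_a,H^j_b)$ with $1\le j<\ell$.

Each $F^j$ is an antichain of size $k$, so it meets every route once. A ride therefore fits a plan only if it is itself a link. Suppose this happens in round $j$. Only $h+1$ routes can reach $M^j$, and one of them skips it. The other $h$ must all serve $M^j$, so no second ride fits in this round.

In particular, the route through $Q^{j-1}_\ell$ serves $M^j$ and cannot continue to $Q^j_\ell$. That stop must be reached from $Q^{j-1}_{\ell-1}$. Then $Q^j_{\ell-1}$ must be reached from $Q^{j-1}_{\ell-2}$, and so on: the whole queue advances.

Consider the vehicle starting at $Q^0_1$. During the first $\ell-1$ rounds it stays in the queue and never moves back. It advances in every round in which a ride fits. In a proper plan it must reach $Q^\ell_1$, so it must be in position 1 or 2 before the last round. Hence at most one ride fits.

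A flexible policy keeps every vehicle in its position, with the hub vehicles serving $M^j$, until a ride first appears. It takes that ride and advances the queue. The last queue vehicle helps serve $M^j$ and moves to position 1. All positions are then kept until the last round. In that round the queue shifts back, and the hub vehicles go through $M^\ell$ to their own ends. ∎

## 6 CONCLUSION AND FUTURE WORK

We bounded the cost of naming drivers in advance by a function of the fleet size. The worst case is exactly $k^2$ for a common end of service, and at least cubic but finite for individual ends. The proof of Theorem 3 works realization by realization, so it also holds for correlated demand.

The main open question is whether $\rho(k)$ is polynomial. Our instances use purpose-built road networks, so it would also be useful to know the price on a line or a planar street grid.

## Appendix A: Proof of Lemma 3

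The *width* of a partial order is the size of its largest antichain. Dilworth's theorem [5] states that a finite order of width $\kappa$ can be partitioned into $\kappa$ chains. For bookings $x\prec y$, define

$$\mathrm{Par}(x,y)=\{z: z\not\preceq x,\ y\not\preceq z\}.$$

**Lemma 5.** *Let $x\prec y$ be bookings in a system with $\kappa$ vehicles that has a plan. (a) The pair $(x,y)$ is a possible link if and only if $\mathrm{Par}(x,y)$ has width less than $\kappa$. (b) If a proper plan covers $(x,y)$, then $(x,y)$ is a link of a proper plan.*

*Proof.* (a) If $(x,y)$ is a link, the other $\kappa-1$ routes contain $\mathrm{Par}(x,y)$.

Conversely, replace $x$ and $y$ by one element with the predecessors of $x$ and the successors of $y$. An antichain through it has all its other members in $\mathrm{Par}(x,y)$. So the new order has width $\kappa$ and splits into $\kappa$ chains. The starts are $\kappa$ minimal elements, so each begins one chain. Likewise each end finishes one. Expanding the new element gives the required plan.

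(b) Move $x$ and $y$ onto the route that contains the covering link. ∎

*Proof of Lemma 3.* Let $\alpha$ be a proper plan and $\kappa\le k$ the number of vehicles. Put $J=k^2k!$ and $\ell_j=10Dj$ for $1\le j\le J+1$.

On each route $c$ of $\alpha$, choose a stop $z_{c,j}$ with $|\lambda(z_{c,j})-\ell_j|<D$. If there is none, create a *twin* of a booking of level $\ell_j$, with the same level and relations. It is comparable with every stop on route $c$, so we can insert it there and call it $z_{c,j}$.

For $j\le J$, let *window* $j$ be the system with starts $z_{c,j}$, ends $z_{c,j+1}$, and the bookings that lie between them on the routes of $\alpha$. Put $q_j=\ell_j+5D$. A stop with level within $2D$ of $q_j$ follows every $z_{c,j}$ and precedes every $z_{c,j+1}$. It is therefore a booking of window $j$, and it is not a twin.

Let $(x,y)$ be a possible link of the original system with both levels within $D$ of $q_j$. All members of $\mathrm{Par}(x,y)$ have levels within $2D$ of $q_j$. So this set and its order are the same in window $j$ as in the original system. By Lemma 5(a), $(x,y)$ is a possible link of window $j$. By Lemma 2, window $j$ has plans $\beta_{j,1},\dots,\beta_{j,k^2}$ covering all these links.

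Fix $a\le k^2$. Let $\pi_j$ be the permutation with which $\beta_{j,a}$ connects the starts of window $j$ to its ends. We will replace $\alpha$ by $\beta_{j,a}$ in some of the windows. The result is proper if the ordered product of their permutations is the identity.

Let $g_0$ be the identity and $g_j=\pi_jg_{j-1}$. Beginning with $i=0$, let $j$ be the last index with $g_j=g_i$. Keep windows $i+1,\dots,j$, whose product is the identity. If $j<J$, discard window $j+1$ and repeat from $i=j+1$. The values $g_i$ at which these steps begin are distinct, so fewer than $k!$ windows are discarded. Using $\beta_{j,a}$ in the kept windows gives a proper plan $\gamma_a$.

Over all $a$, fewer than $k^2k!=J$ windows are discarded. Hence some window $j$ is kept for every $a$. Deleting the twins from $\gamma_1,\dots,\gamma_{k^2}$ only lengthens their links. These plans and $q=q_j$ prove the lemma. ∎

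## Appendix B: Proof of Lemma 4

**Base chains.** Let $B_k$ be the set of bookings, which has width at most $k$. For $i=k,\dots,1$, choose an inclusion-minimal chain $A_i\subseteq B_i$ such that $B_{i-1}=B_i\setminus A_i$ has width at most $i-1$. To find one in polynomial time, start from a chain given by Dilworth's theorem and drop elements while the condition holds.

By minimality, for $x\in A_i$ the set $B_{i-1}\cup\{x\}$ has an antichain of size $i$. Since $B_{i-1}=A_1\cup\dots\cup A_{i-1}$, we obtain:

$$\text{each }x\in A_i\text{ lies in an antichain that meets all of }A_1,\dots,A_i.\tag{1}$$

The base chains are the nonempty $A_i$ and the singleton starts and ends.

**Contraction.** Mark a link of a proper plan. Choose a proper plan $\alpha$ and a splitting into as few blocks as possible, subject to the marked link joining two blocks.

Contract each block to one stop. One block precedes another if its last stop precedes the other's first stop. This gives a system in which $\alpha$ is a proper plan and (1) still holds. From now on we work in this system.

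By minimality, no proper plan contains both the marked link and another link that joins consecutive members of some $A_i$. Otherwise two blocks could be merged.

Put $D=2k$ and $p=10D(k^2k!+2)$. We derive a contradiction if there are more than $3p^{2k}+2$ bookings. This proves the lemma with $n(k)=3p^{2k}+2k+2$.

**A uniform interval.** List the bookings in an order extending $\prec$. Take an interval of $p^{2k}$ bookings that avoids the two stops of the marked link.

For an interval $I$, define a bipartite graph $H(I)$ on the $k$ chains $A_i$ and the $k$ vehicles. Each booking of $I$ gives an edge between its chain and its vehicle in $\alpha$.

Split the current interval into $p$ equal parts. If the graph of some part has more components than the graph of the whole, pass to that part and repeat. This happens at most $2k-2$ times. We reach an interval $I$ with parts $I_1,\dots,I_p$ whose graphs all have the same components as $H(I)$.

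Choose a component containing an edge. Let $\mathcal A$ be its chains, $\mathcal V$ its vehicles, and $Z\subseteq I$ its bookings. Every member of $\mathcal A$ and of $\mathcal V$ has a booking in every part.

Form a system with vehicles $\mathcal V$ and bookings $Z$. The start and end of a vehicle are its stops in $\alpha$ just before and just after its bookings in $Z$. Give level $q$ to $Z\cap I_q$, level $0$ to the starts, and level $p+1$ to the ends.

**This is a $(p+1,D)$-layering.** Let $x\in Z\cap I_q$. Call a vertex of the component *reached by part $r$* if it has a booking $\succeq x$ in $I_1\cup\dots\cup I_r$. Two vertices are reached by part $q$.

If some vertex is not reached by part $r$, then $H(I_{r+1})$ has an edge from a reached vertex to an unreached one. The booking of that edge follows $x$, so one more vertex is reached by part $r+1$. Hence all vertices are reached by part $q+2k-2$, and $x$ precedes every booking of $Z$ with level at least $q+2k-1$.

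Each start precedes a booking of level $1$, and each end follows a booking of level $p$. The remaining required relations follow by transitivity.

**The contradiction.** Take $q$ from Lemma 3. Let $A_i$ be the chain of largest index in $\mathcal A$, and take $x\in A_i\cap I_q$. By (1), an antichain through $x$ meets every chain in $\mathcal A$.

The members of that antichain on these chains lie in $Z$. Indeed, a member listed before $I$ would precede a booking of its chain in $I_1$, and hence would precede $x$. A member listed after $I$ would follow $x$ in the same way. Since $|\mathcal V|$ routes contain $Z$, we get $|\mathcal A|\le|\mathcal V|$.

Let $y$ be the successor of $x$ in $A_i$. It has level $q$ or $q+1$. In the small system, $\mathrm{Par}(x,y)$ contains no start, no end and no member of $A_i$. So its width is at most $|\mathcal A|-1<|\mathcal V|$. By Lemma 5(a), $(x,y)$ is a possible link. By Lemmas 3 and 5(b), it is a link of a proper plan of the small system.

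Substitute that plan into $\alpha$. Every link removed has a stop in $Z$, so the marked link survives. The new proper plan also contains $(x,y)$, which contradicts minimality. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Assume a proper plan exists. Take the base chains of Lemma 4 and write $n=n(k)$.

**Patterns.** Consider a proper plan split into at most $n$ blocks, with one marked link between blocks. Name each block by its base chain and its order among the blocks of that chain. The *pattern* records the sequence of block names on each route and the place of the marked link. There are $2^{O(n\log n)}$ patterns. By Lemma 4, it suffices to cover the marked links of each pattern.

Fix a pattern. A base chain with $b$ blocks has $b+1$ *cuts*, so there are at most $2n$ cuts in all. The *position* of a cut is the number of stops of its chain before it. The first and last cuts of each chain have fixed positions. Let $\mathsf L(\xi)$ and $\mathsf R(\xi)$ be the stops just before and just after cut $\xi$.

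A vector of positions *realizes* the pattern if it satisfies two kinds of constraints. We draw each as an arc $\xi\to\eta$.

- If a block is opened by $\xi$ and closed by $\eta$, then the position of $\xi$ is smaller than that of $\eta$.
- If a block closed by $\xi$ is followed on a route by a block opened by $\eta$, then $\mathsf L(\xi)\prec\mathsf R(\eta)$.

Every realization gives a proper plan. Each constraint stays true if $\xi$ is lowered or $\eta$ is raised. Hence the coordinatewise maximum of two realizations is a realization.

Let $u\to v$ be the arc of the marked link. Discard every marked link that is covered by a different marked link of this pattern. The remaining links $g_1,\dots,g_m$ can be ordered so that the positions of both $u$ and $v$ strictly increase. Choose a realization for each and take running maxima. This gives realizations $X^1\le\dots\le X^m$ in which $X^r$ has marked link $g_r$. Write $\xi^r$ for the position of $\xi$ in $X^r$.

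**Groups.** For an interval $I$ of indices, let $\chi(I)$ be the least number of proper plans that cover all $g_r$ with $r\in I$. Greedily divide $1,\dots,m$ into consecutive *groups* with $\chi=k^2+1$, leaving a remainder with $\chi\le k^2$. Put

$$d=2n,\qquad D=2d+2,\qquad p=10D(k^2k!+2),\qquad P=p+D.$$

We claim that there are fewer than $P^{2n}$ groups. Each pattern then needs at most $(k^2+1)P^{2n}=2^{O(n\log n)}$ plans, and Theorem 2 follows.

Suppose there are $P^{2n}$ consecutive groups. A cut *moves* in an interval if its positions at the first and last indices differ. The cuts $u$ and $v$ move in every group.

Split the groups into $P$ consecutive parts with equally many groups. If fewer cuts move in some part than in the whole, pass to that part and repeat. This happens at most $2n-1$ times. We reach an interval $I=I_1\cup\dots\cup I_P$ such that each part contains a group and has the same moving cuts as $I$.

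Let $G$ be the digraph of constraints on these moving cuts. We use the following observation.

> **(2)** If $\theta$ maps the cuts to $I$ and is nondecreasing along the arcs of $G$, then the positions $\xi^{\theta(\xi)}$ form a realization.

For an arc $\xi\to\eta$ of $G$, start from $X^{\theta(\eta)}$ and lower $\xi$. For any other arc, one endpoint does not move, so both positions occur together in a single $X^r$. This proves (2).

**The marked arc lies on a cycle.** Suppose $u$ is not reachable from $v$ in $G$. Set $\theta=\max I$ on the cuts reachable from $v$, and $\theta=\min I$ elsewhere. The resulting marked link covers every $g_r$ with $r\in I$, contradicting $\chi(I)>k^2$. So $u$ and $v$ lie in one strongly connected component $C$ of $G$.

For $r\in I$, set $\theta=r$ on $C$. Set $\theta=\max I$ on the other cuts reachable from $C$ in $G$, and $\theta=\min I$ elsewhere. By (2), this gives a proper plan $Y^r$ with marked link $g_r$. The plans $Y^r$ differ only in the positions of the cuts in $C$.

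Call a vehicle *active* if one of its blocks is opened or closed by a cut in $C$. Every other vehicle has the same route in all $Y^r$. Delete those routes to obtain a system $\Sigma$. Each $g_r$ with $r\in I$ is a link of a proper plan of $\Sigma$. Each proper plan of $\Sigma$ extends to a proper plan of the whole system.

**A layering of $\Sigma$.** Let $r_q=\min I_q$. For $\xi\in C$, write $\langle\xi,q\rangle=\mathsf L(\xi^{r_q})$. Since $\xi$ moves in every part,

$$\langle\xi,q\rangle\prec\mathsf R(\xi^{r_q})\preceq\langle\xi,q+1\rangle.$$

Consequently, an arc $\xi\to\eta$ in $C$, of either kind, gives $\langle\xi,q\rangle\prec\langle\eta,q+1\rangle$. As $C$ is strongly connected and $|C|\le d$,

$$\langle\xi,q\rangle\prec\langle\eta,q'\rangle\qquad\text{for all }\xi,\eta\in C\text{ and }q'\ge q+d.\tag{3}$$

Put $b_q=\langle u,q\rangle$. These are increasing bookings of $\Sigma$.

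Take any stop $z$ of $\Sigma$ and any $1\le q\le p$. In the plan $Y^{r_{q+d}}$, the route through $z$ is active. So it contains a stop $z'$ adjacent to a cut $\xi\in C$, and

$$\langle\xi,q+d\rangle\preceq z'\preceq\langle\xi,q+d+1\rangle.$$

By (3), $b_q\prec z'\prec b_{q+D-1}$. Since $z$ and $z'$ lie on one route,

$$b_q\prec z\quad\text{or}\quad z\prec b_{q+D-1}.\tag{4}$$

Define $\lambda(z)=|\{q\le p: b_q\preceq z\}|$. Starts have level $0$, and $b_q$ has level $q$ for $q\le p$. By (4), ends have level $p$. If $\lambda(y)\ge\lambda(x)+D$, then (4) with $z=x$ and $q=\lambda(x)+1$ gives $x\prec b_{\lambda(x)+D}\preceq y$. So $\lambda$ is a $(p,D)$-layering.

**The contradiction.** Take $q$ from Lemma 3 applied to $\Sigma$. For $r\in I_q$, write $g_r=(x,y)$. Since $v^r<v^{r_{q+1}}$, relation (3) gives

$$b_q\preceq x\prec y\preceq\langle v,q+1\rangle\prec b_{q+d+1}.$$

Both levels of $g_r$ therefore lie in $[q,q+d]$. Lemma 3 now gives $\chi(I_q)\le k^2$, although $I_q$ contains a group. This proves the claim and Theorem 2. ∎

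*Proof of Corollary 1.* If there is no plan, reject. Otherwise compute the base chains and enumerate the candidate patterns with at most $n(k)$ blocks in which each route runs from a vehicle's start to its own end. By Lemma 4, a proper plan exists exactly when one of them has a realization.

To test a pattern, first reject it if some base chain has more blocks than stops. Put every non-fixed cut at position $1$. While a constraint $\xi\to\eta$ fails, raise $\eta$ by one. Reject the pattern if $\eta$ is fixed or reaches the end of its chain.

By monotonicity of the constraints, the current vector always stays coordinatewise below every realization. The process therefore finds a realization if there is one. It takes polynomial time for each of the $2^{O(n\log n)}$ patterns. ∎
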